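\documentclass[12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\arcl}{\mathrm{arc}}

\title{On Approximate Nearest Neighbor Rules for the\\ Traveling Salesman Problem in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\small
We show that the logarithmic lower bound for the nearest neighbor rule in the plane extends to every rule that follows it approximately. Fix $1\le\alpha<2$. Allow a tour on $n$ cities to start anywhere, to move to any city at most $\alpha$ times as far away as the nearest unvisited one, and to make $q<n$ unrestricted steps. We construct point sets on which, in every $L^p$-norm, all such tours are $\Omega(\log\frac{n}{q+1})$ times longer than an optimum tour. As $\frac n{q+1}\to\infty$, this order is best possible, the leading constant is at least $0.379$ for $\alpha\le\frac54$, and it is exactly $\frac12$ for $\alpha=1$. The best published constant in the euclidean and rectilinear case was $\frac14$, for $\alpha=1$ and $q=0$.
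\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; nearest neighbor rule; semi-greedy heuristics; lower bounds}

\section{Introduction}

An instance of the metric \emph{traveling salesman problem} (TSP) consists of $n$ cities and a metric $d$ on them. A \emph{tour} is an ordering $x_1,\dots,x_n$ of the cities. Its \emph{steps} are the $n-1$ moves from $x_i$ to $x_{i+1}$, and its length is the total length of the steps plus $d(x_n,x_1)$. We write $\OPT$ for the minimum length of a tour. Our main interest is in cities in the plane with distances given by an $L^p$-norm, $1\le p\le\infty$. The cases $p=2$ and $p=1$ are the \emph{euclidean} and the \emph{rectilinear} TSP. In the \emph{graphic} TSP, $d$ is the shortest path metric of a connected unweighted graph on the cities. All logarithms have base~2.

The \emph{nearest neighbor rule} (NNR) always steps to a closest unvisited city. There are several natural ways to give it more freedom. One can try all starting cities, or even all initial sequences of a given length~\cite{KCRV2018}. One can deviate from the rule in a limited number of steps, as in limited discrepancy search~\cite{HG1995}. One can also choose among all cities whose distance is within a given percentage of the smallest one, as semi-greedy heuristics do~\cite{HS1987}. The following definition covers these variants and their combinations. For $\alpha\ge1$ call the step from $x_i$ to $x_{i+1}$ \emph{$\alpha$-near} if
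$$d(x_i,x_{i+1})~\le~\alpha\cdot\min_{j>i}d(x_i,x_j).$$
An \emph{$(\alpha,q)$-tour} is a tour in which all but at most $q$ steps are $\alpha$-near, and an \emph{$\alpha$-tour} is an $(\alpha,0)$-tour. The $1$-tours are the possible outputs of the NNR. We ask how long the \emph{shortest} $(\alpha,q)$-tour can be. A lower bound on its length applies to every algorithm that outputs such tours, regardless of its running time and of how it makes its choices.

\subsection{Known Results}

By a theorem of Rosenkrantz, Stearns, and Lewis~\cite{RSL1977}, no $1$-tour in a metric instance is longer than $(\frac12\lceil\log n\rceil+\frac12)\OPT$. Their examples reach a ratio of $\frac13\log n$. Hurkens and Woeginger~\cite{HW2004} obtained the leading constant $\frac14$ on graphic instances and $\sqrt3-\frac32$ on euclidean instances. Pritchard~\cite{Pri2007} showed that the right constant in the graphic case is $\frac12$.

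For points in the plane, the best published bound that we know of is due to Hougardy and Wilde~\cite{HW2015}. On a grid with two rows they exhibit a $1$-tour with ratio at least $\frac14\log n-1$, in the graphic metric and in all $L^p$-norms. They observe that a slight perturbation removes the ties and that the logarithmic order does not depend on the starting city. All of these results concern the exact rule, that is, $\alpha=1$ and $q=0$.

\subsection{Our Contribution}

We strengthen the theorem of~\cite{HW2015} for all $L^p$-norms. For each fixed $1\le\alpha<2$ and all $n>q\ge0$ we construct $n$ points in the plane on which \emph{every} $(\alpha,q)$-tour has ratio $\Omega(\log\frac n{q+1})$ (Theorem~\ref{thm:two}). Hence an algorithm with a constant approximation ratio must, on some instances, make linearly many steps that are not even $1.99$-near.

For $\alpha\le\frac54$ and $\frac n{q+1}\to\infty$ we obtain an explicit leading constant (Theorem~\ref{thm:const}). It equals $\frac12$ at $\alpha=1$ and exceeds $0.379$ at $\alpha=\frac54$. So the constant $\frac14$ of~\cite{HW2015} is surpassed even for an algorithm that makes optimal use of a tolerance of $25\%$ and of $n^{o(1)}$ unrestricted steps.

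Conversely, every metric instance has a $(1,q)$-tour with ratio at most $\frac12\log\frac n{q+1}+11$ (Theorem~\ref{thm:upper}). Thus the order of growth is tight for all $\alpha<2$, and the constant is tight for $\alpha=1$. We do not improve the lower bound for graphic instances.

The nested subdivision of intervals into geometrically growing pieces, which is the starting point of our construction, is taken from Pritchard's layered ring graphs~\cite{Pri2007}. We add shrinking pieces, lay the layers out along a curve in the plane, and show that no choice of starting city and of $\alpha$-near steps avoids a long tour.

\section{The Construction of Bad Instances}\label{sec:construction}

None of the point sets below depends on $p$, and all statements about them hold for every $L^p$-norm. We will use that these norms are monotone in the absolute values of the coordinates, are invariant under exchanging the coordinates, and differ from the euclidean norm by a factor of at most $\sqrt2$.

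\subsection{Blocks}

Fix $\frac12\le\rho<1$ and $0<\sigma<1$. Let $(w_i)_{i\in\mathbb Z}$ be the sequence
$$\dots,\ \rho^3,\ \rho^2,\ \rho,\ 1,\ \sigma,\ \sigma^2,\ \sigma^3,\ \dots$$
divided by its sum, and let $H=\sum_i w_i\log(1/w_i)$ be its entropy. Fix further $0<\gamma<1/H$, $h\ge1$, $\ell\ge2$, and an integer $W\ge1$. The size of a block is governed by an even integer $k$, which we always assume to be large in terms of the fixed parameters. Put $G=2^{k/\gamma}$. In particular $kh\le G$.

For $0\le b<W$ and $1\le j\le k$, \emph{row $j$ of band $b$} is the segment $[0,WG]\times\{2bG+jh\}$. Let $\Gamma$ be the curve that runs through all rows from bottom to top, to the right for odd $j$ and to the left for even $j$. It passes from one row to the next along a semicircle outside the strip $0<x<WG$. These semicircles have radii between $h/2$ and $G$. The curve begins with the \emph{lead} $[-\ell G,0]\times\{h\}$, which continues straight into the lowest row.

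Let $\mathcal I_{k+1}$ consist of the intervals $[iG,(i+1)G]$ with $0\le i<W$. For $j=k,\dots,1$ cut each $I\in\mathcal I_{j+1}$ into pieces of lengths $w_i|I|$, arranged by increasing $i$ in the direction of row $j$. Discard the pieces shorter than $1$ and let $\mathcal I_j$ consist of the others. Draw the intervals of $\mathcal I_j$ on row $j$ of every band. The pieces that remain of one interval $I$ are consecutive. We say that they form a \emph{ramp} with \emph{parent} $I$; see Figure~\ref{fig:ramp}.

Delete the part of $\Gamma$ after the last ramp. Every maximal part of $\Gamma$ outside the ramps is now followed by a ramp and contains the discarded pieces in front of it. So it has length $t\ge\rho/(1-\rho)\ge1$. Cut it into $\lfloor t\rfloor$ arcs of equal length, called \emph{fillers}. The \emph{block} consists of the endpoints $v_0,\dots,v_N$ of all ramp pieces and fillers, numbered along $\Gamma$. We denote distance along $\Gamma$ by $\arcl$ and put $\delta_i=\arcl(v_i,v_{i+1})\ge1$.

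\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[gray] (-0.6,1) -- (12.6,1);
\draw[gray,->] (-0.6,0) -- (12.7,0);
\fill (0,1) circle(0.07); \fill (12,1) circle(0.07);
\draw (6,1) node[anchor=south] {parent $I$};
\foreach \x in {-0.4,-0.12,0.16,0.44,0.72,1,1.5,2.3,3.6,5.6,8.6,10.4,11.3,11.58,11.86,12.14,12.42}
  \fill (\x,0) circle(0.07);
\draw[blue,|-|] (1,-0.35) -- (11.3,-0.35);
\draw (6.15,-0.4) node[anchor=north] {ramp};
\draw (0.1,-0.3) node[anchor=north] {fillers};
\draw (12.2,-0.3) node[anchor=north] {fillers};
\end{tikzpicture}
\caption{Schematic view of two consecutive rows. The steps in the lower row are short wherever a city of the upper row is close.}
\label{fig:ramp}
\end{figure}

A block has the following two properties.
\begin{itemize}
\item[(i)] Every filler is shorter than $1+1/\lfloor\rho/(1-\rho)\rfloor\le2$. The first piece of a ramp is shorter than $1/\rho$ and the last piece is shorter than $1/\sigma$.
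\item[(ii)] If $v_iv_{i+1}$ is a ramp piece, $m>i$, and $v_m$ is not on the row of $v_i$, then $d(v_i,v_m)\ge\delta_i\cdot\min\{\frac{\rho}{1-\rho},\frac1{1-\sigma}\}$.
\end{itemize}
Property (i) is immediate. For (ii) let $I$ be the parent. Each piece of $I$ is at least $\rho$ times as long as its successor and at least $\sigma$ times as long as its predecessor. So the $x$-coordinate of $v_i$ has at least the stated distance from both ends of $I$. No city on a semicircle or on a higher row of the same band has its $x$-coordinate in the interior of $I$, and the higher bands are more than $G\ge|I|$ away.

\begin{lemma}\label{lem:size}
As $k\to\infty$ with the other parameters fixed,
\begin{itemize}
\item[\rm(a)] the block has $O(kG)$ cities,
\item[\rm(b)] the edges $v_iv_{i+1}$ that lie on rows have total length $(1-o(1))kW^2G$, and
\item[\rm(c)] the block has a tour of length at most $(W^2+C(W+\ell))G$, where $C$ is an absolute constant.
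\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $\Gamma$ has length $O(kG)$. Part (b) holds because each of the $kW$ rows has cities within distance $O(1)$ of both its ends.

For (c) put $\Lambda(\theta)=\sum_iw_i^\theta$. At $\theta=1$ the function $\log\Lambda$ has value $0$ and derivative $-H$. As $\gamma H<1$, there is a $\theta\in(0,1)$ with $\theta':=\theta+\gamma\log\Lambda(\theta)<1$. All intervals in $\mathcal I_j$ have length at least $1$, so
$$|\mathcal I_j|~\le~\sum_{I\in\mathcal I_j}|I|^\theta~\le~WG^\theta\Lambda(\theta)^k~=~WG^{\theta'}.$$
The discarded pieces of one interval have total length at most $\frac1{1-\rho}+\frac1{1-\sigma}$. Hence the part of a row outside the ramps has length $O(kG^{\theta'})$, and the rows of a band carry $O(k^2G^{\theta'})$ cities. Visiting these in the order of their $x$-coordinates costs at most $WG+kh\cdot O(k^2G^{\theta'})=WG+o(G)$. Do this for all bands, in alternating directions. Moving between the bands, visiting the semicircles and the lead, and closing the tour adds at most an absolute constant times $(W+\ell)G$.
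\qed
\end{proof}

For large $h$ the curve is almost straight at the scale of the fillers.

\begin{lemma}\label{lem:curve}
Let $t,\varepsilon>0$ and let $h$ be large in terms of $t$ and $\varepsilon$ only. Then for each $z\in\Gamma$ and each $L^p$-norm there is a $\nu>0$ such that
\begin{itemize}
\item[\rm(a)] $\nu\cdot\arcl(u,v)\le d(u,v)\le(1+\varepsilon)\nu\cdot\arcl(u,v)$ for all $u,v\in\Gamma$ with $\arcl(z,u)\le t$ and $\arcl(z,v)\le t$, and
\item[\rm(b)] $d(z,u)\ge\nu\cdot\min\{\arcl(z,u),t\}$ for all $u\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
The unit tangent of $\Gamma$ is continuous and turns at rate at most $2/h$. Within arc distance $6t$ of $z$ it therefore differs from the tangent $e$ at $z$ by at most $12t/h$ in the euclidean norm. So for large $h$, part (a) holds with $\nu=\|e\|_p-12\sqrt2\,t/h\le\sqrt2$, even with $6t$ in place of $t$. This gives (b) if $\arcl(z,u)\le6t$.

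Now let $\arcl(z,u)>6t$. If the part of $\Gamma$ between $z$ and $u$ contains a whole semicircle or a whole row, then $\|z-u\|_2\ge h\ge3t$. Otherwise it consists of a segment of length $a\ge0$ and a tangent circular arc of length $b\ge0$ and angle at most $\pi$. Then $\|z-u\|_2^2\ge a^2+(2b/\pi)^2\ge(a+b)^2/4$. In both cases $d(z,u)\ge3t/\sqrt2\ge\nu t$.
\qed
\end{proof}

The next lemma reduces our task to the case $q=0$.

\begin{lemma}\label{lem:copies}
Let $\alpha<2$ and let $S$ be a set of at least two points in the plane with $L^1$-diameter at most $D$ and with a tour of length at most $U$. Suppose that the steps of every $\alpha$-tour of $S$ have total length at least $L$. If $K\ge2$ is an integer and $n\ge K(q+1)|S|$, then there is a set of $n$ points on which every $(\alpha,q)$-tour has length at least
$$\Bigl(1-\frac1K\Bigr)\frac{L}{U+10D}\cdot\OPT.$$
\end{lemma}

\begin{proof}
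Let $M=K(q+1)$ and take the copies $S+(3Di,0)$ for $0\le i<M$. Place the missing cities on a segment between two points of $S+(3DM,0)$. Then $\OPT\le M(U+10D)$. Given an $(\alpha,q)$-tour, there are at least $M-q\ge(1-\frac1K)M$ copies in which only $\alpha$-near steps start. Each of them has distance at least $2D$ from all other cities. So the tour visits its cities consecutively, and their order is an $\alpha$-tour of the copy.
\qed
\end{proof}

\subsection{Every Factor Below Two}

Fix $1\le\alpha<2$. Choose an integer $R\ge\max\{13,\frac2{2-\alpha}\}$, put $T=6R$, and choose $0<\varepsilon<1$ with $\alpha(1+\varepsilon)<2$. Let $\eta$ be the reciprocal of an integer with $(1+\eta)^{2T+1}\le1+\varepsilon$. Note that $\eta<1/T$. In this subsection we use the block with
$$\rho=\sigma=\frac1{1+\eta},\qquad \gamma=\frac1{2H},\qquad W=1,\qquad \ell=100R,$$
where $h$ is given by Lemma~\ref{lem:curve} for $t=8T$ and error $\eta$. All $w_i$ are smaller than $\eta$, so $d(v_i,v_{i+1})\le G/2$ for all $i$. Locally this block resembles equally spaced points on a line.

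\begin{lemma}\label{lem:straight}
For each $i$ there is a $\lambda_i$ with $0<\lambda_i\le G/2$ such that
\begin{itemize}
\item[\rm(a)] $|a-b|\lambda_i\le d(v_a,v_b)\le(1+\varepsilon)|a-b|\lambda_i$ if $|a-i|\le T$ and $|b-i|\le T$, and
\item[\rm(b)] $d(v_i,v_m)\ge T\lambda_i$ if $m>i+T$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta_N=\delta_{N-1}$. By (i), the fillers and the first and last pieces of the ramps have lengths in $[1,1+\eta)$. So consecutive $\delta_j$ differ by a factor of at most $1+\eta$. The arcs between $v_{i-T}$ and $v_{i+T}$, as far as they exist, thus differ from $\delta_i$ by a factor of at most $\kappa=(1+\eta)^T<2$.

If $\delta_i\le4$, then Lemma~\ref{lem:curve} with $z=v_i$ gives (a) and (b) for $\lambda_i=\nu\delta_i/\kappa$. If $\delta_i>4$, then all these arcs are longer than $2$ and hence are pieces of one ramp. With $\lambda_i=\delta_i/\kappa$ we get (a), and also (b) for $v_m$ on the same row. For the other $v_m$, property (ii) gives $d(v_i,v_m)\ge\delta_i/\eta\ge T\lambda_i$. Finally, $\lambda_i\le G/2$ follows from (a).
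\qed
\end{proof}

An $\alpha$-tour need not follow the order $v_0,v_1,\dots$, as it may skip cities and collect them later. We now show that small deviations remain small.

Consider an instance that contains the block. A tour is in \emph{state $(f,m)$} if it has just arrived at $v_m$, where $f\le m<f+R$, the cities of the block that it visited before are exactly $v_0,\dots,v_{f-1}$, and all unvisited cities outside the block have distance at least $RG$ from the block.

\begin{lemma}\label{lem:state}
If an $\alpha$-tour is in state $(f,m)$, then its remaining steps have total length at least $\frac1{2R+1}\sum_{i=f}^{N-1}d(v_i,v_{i+1})$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:straight} and $\alpha(1+\varepsilon)<2$ imply the following.
\begin{itemize}
\item[$(*)$] If the tour is at $v_a$ and one of $v_{a-r},v_{a+r}$ is unvisited, where $1\le r\le R$, then the next step is shorter than $2r\lambda_a$. If this step leads to $v_b$ with $b\ge a-T$, then $|b-a|<2r$.
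\end{itemize}
All bounds on step lengths in this proof are at most $RG$, so the cities outside the block play no role. We may assume $f<N$. By $(*)$ the next city is $v_{m-1}$ or $v_{m+1}$. If $m=f$, the tour reaches state $(f+1,f+1)$. For $m>f$ there are two cases.

\emph{Case 1: the next city is $v_{m-1}$.} By $(*)$ the tour continues city by city down to $v_f$. If $m=N$, the block is finished. Otherwise apply $(*)$ with $a=f$ and $r=m+1-f$. The next city is some $v_{m'}$ with $m+1\le m'\le m+r$, and the tour is in state $(m+1,m')$.

\emph{Case 2: the next city is $v_{m+1}$.} The set $Q=\{v_f,\dots,v_{m-1}\}$ is left behind. By $(*)$ the tour advances city by city until it reaches $v_N$ or steps from some $v_a$ with $m<a<N$ to some $v_j\in Q$. In the latter event $d(v_a,v_j)<2\lambda_a$, and since $a-j\ge2$, statement $(*)$ forces $a>j+T$. By Lemma~\ref{lem:straight}, applied with $i=j$, the diameter of $Q$ is at most $2R\lambda_j$, while $v_a,\dots,v_N$ all have distance at least $6R\lambda_j$ from $v_j$. They therefore have distance at least $4R\lambda_j$ from $Q$, and the tour visits all of $Q$ before it leaves $Q$.

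Moreover $6R\lambda_j\le d(v_j,v_a)<2\lambda_a$, so the diameter of $Q$ is less than $\lambda_a$. The last city of $Q$ thus has distance less than $3\lambda_a$ from $v_a$ and less than $5\lambda_a$ from $v_{a+1}$. The next step is shorter than $10\lambda_a$ and ends in a city $v_{m'}$ with $m'>a$ and $d(v_a,v_{m'})<13\lambda_a$. Lemma~\ref{lem:straight} gives $m'<a+13$. So the tour is in state $(a+1,m')$.

In every case the tour reaches a state $(f',m')$ with $f'>f$, or it has visited $v_N$, in which case we put $f'=N$. On the way it uses all but at most $R$ of the edges $v_iv_{i+1}$ with $f\le i<f'$. Each unused edge is within $R$ positions of a used one and so, by Lemma~\ref{lem:straight}(a), at most twice as long. The claim follows by induction on $N-f$.
\qed
\end{proof}

\begin{theorem}\label{thm:two}
For every $1\le\alpha<2$ there is a $c>0$ such that for all integers $n>q\ge0$ there is a set of $n$ points in the plane on which, in every $L^p$-norm, every $(\alpha,q)$-tour has length at least $c\cdot\log\frac n{q+1}\cdot\OPT$.
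\end{theorem}

\begin{proof}
Let $S$ be the union of the block and its mirror image in the vertical line through $v_0$. Let $A$ be the set of cities of the block with $x\ge-2G$, and let $A'$ be its mirror image. Both have diameter at most $D=5G$. The other cities form the \emph{corridor} $u_1,\dots,u_M$, numbered from $A'$ to $A$. The cities within distance $G$ of the corridor lie on a line with equal spacing $\delta=\delta_0<2$. So from a corridor city with an unvisited neighbor on this line, an $\alpha$-tour steps to a neighbor. A step from a corridor city to its right neighbor is called a \emph{right step}.

We claim that the steps of every $\alpha$-tour of $S$ have total length at least $(1-o(1))kG/(2R+1)$. By symmetry we may assume that the tour starts in $A'$ or begins with a right step. As long as it has neither made a right step nor entered $A$, it behaves as follows. When it arrives at a corridor city $u_m$ and the corridor cities visited before are $u_1,\dots,u_{f-1}$, it either makes a right step at once or continues with $u_{m-1},\dots,u_f$. We call $u_m,\dots,u_f$ a \emph{run} of \emph{size} $m-f+1$. After a run the visited corridor cities again form an initial segment.

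Suppose that a right step occurs before $A$ is entered. At the first such step all cities further right in the corridor and all cities of $A$ are unvisited. The tour then visits these cities in order. Indeed, it cannot skip a city, by the equal spacing and $(*)$. Nor can it go back. At a city with $x<-G$ the successor has distance $\delta$ and the cities left behind have distance at least $2\delta$. At any other city the successor has distance at most $G/2$ and the cities left behind have distance at least $G$. The claim now follows from Lemma~\ref{lem:size}(b).

It remains to follow the tour while it makes no right step. After a run of size $r$ the first unvisited corridor city has distance $r\delta$. The next step has length at most $\alpha r\delta$. It leads to $A'$ or to the $r'$-th unvisited corridor city, where $r'\le(\alpha-1)r+1$. Hence
\begin{equation}\label{eq:shrink}
r'\le r,\qquad\text{and}\qquad r'\le\tfrac\alpha2\,r\quad\text{if }r\ge R.
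\end{equation}
If the tour leaves $A'$ while $A'$ has unvisited cities, this step is shorter than $2D$. All runs up to the next visit of $A'$ then have $r\delta\le2D$. A return to $A'$ is therefore a step shorter than $4D$, from a city within $2D$ of the first unvisited corridor city. So whenever the tour is in $A'$, it is within $7D$ of the first unvisited corridor city, and every step that leaves $A'$ is shorter than $14D$.

By (\ref{eq:shrink}), all steps are shorter than $28D$, and all runs of size greater than $R$ lie within distance $14D/(1-\frac\alpha2)\le70RG$ of $A'$. But $v_0$ has distance at least $(\ell-2)G\ge99RG$ from both $A'$ and $A$. Hence $v_0$ is visited before $A$, in a run of size at most $R$. The step after this run puts the tour into a state $(f,m)$ with $f\le R$. Lemmas~\ref{lem:state} and~\ref{lem:size}(b) now prove the claim.

By Lemma~\ref{lem:size}, the set $S$ has a tour of length $O(G)$, diameter $O(G)$, and at most $C'k2^{k/\gamma}$ cities, with constants that depend only on $\alpha$. Take the largest even $k$ with $2C'k2^{k/\gamma}\le\frac n{q+1}$. Then $k=(\gamma-o(1))\log\frac n{q+1}$ as $\frac n{q+1}\to\infty$, and Lemma~\ref{lem:copies} with $K=2$ gives the ratio $\Omega(k)$. For bounded $\frac n{q+1}$ the theorem holds trivially if $c$ is small enough.
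\qed
\end{proof}

\subsection{The Leading Constant}

For $1<\beta<2$ put $Z=\beta+\frac1{2-\beta}$ and
$$E(\beta)~=~\log Z+\frac1Z\left(\beta(\beta+1)\log\frac{\beta+1}{\beta}+\frac{\beta-1}{(2-\beta)^2}\log\frac1{\beta-1}\right).$$
This function extends continuously to $E(1)=2$, and $E(\frac54)=2.6365\ldots$\,.

Fix $1\le\alpha\le\frac54$ and $\alpha<\beta\le\frac43$. We now use the block with
$$\rho=\frac\beta{\beta+1},\qquad\sigma=\beta-1,\qquad\ell=2,$$
where $h$ is given by Lemma~\ref{lem:curve} for $t=4$ and $\varepsilon=\frac1{10}$. The sequence $\dots,\rho,1,\sigma,\dots$ has sum $Z$, and $\sum_{i\ge1}ix^i=x/(1-x)^2$ yields $H=E(\beta)$. The parameters $\gamma<1/E(\beta)$ and $W$ will be chosen at the end.

\begin{lemma}\label{lem:forced}
If $m\ge i+2$, then $d(v_i,v_m)>\alpha\cdot d(v_i,v_{i+1})$.
\end{lemma}

\begin{proof}
Let $v_iv_{i+1}$ be a ramp piece. Then $\delta_{i+1}\ge\sigma\delta_i$; for the last piece of a ramp this follows from (i). If $v_m$ is on the same row, its distance from $v_i$ is at least $\delta_i+\delta_{i+1}\ge\beta\delta_i$. Otherwise (ii) bounds this distance from below by $\delta_i\min\{\beta,\frac1{2-\beta}\}=\beta\delta_i$.

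If $v_iv_{i+1}$ is a filler, then $\delta_i<2$ and $\arcl(v_i,v_m)\ge\delta_i+1\ge1.5\,\delta_i$. Lemma~\ref{lem:curve} gives $d(v_i,v_m)\ge1.5\,\nu\delta_i$ and $\alpha\cdot d(v_i,v_{i+1})\le1.375\,\nu\delta_i$.
\qed
\end{proof}

An $\alpha$-tour of the block that starts in $v_0$ is therefore unique. To retain the full constant we arrange many blocks so that almost all of them are entered at $v_0$, wherever the tour starts.

Define $z_0=(0,0.5)$ and $z_{i+1}=z_i+(0,\,0.78\cdot3^{-i})$. Exchange the coordinates of the block, so that the lead points upwards. Scale it by a factor $\mu$ and translate it so that $v_0=z_J$ and $v_1=z_{J+1}$. Here $J$ is the least index for which the scaled block has $L^1$-diameter at most $0.01$. Then $1\le J=O(k)$, and $\mu WG$ is bounded from below by an absolute positive constant. A \emph{station} with \emph{center} $(0,0)$ consists of this block and the cities
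$$(-1,0),\quad(1,0),\quad z_0,\ \dots,\ z_{J-1}.$$
All its cities except $(\pm1,0)$ satisfy $|x|\le0.01$ and $|x|+|y|\le1.7$. So its diameter is at most $2.7$.

Let $S$ consist of $2W$ \emph{units} with centers $(4.5\,i,0)$, $1\le i\le2W$. For odd $i$ the unit is a translated station, and for even $i$ it is a single city at the center.

\begin{lemma}\label{lem:stations}
Every $\alpha$-tour of $S$ traverses at least $W-3\sqrt{2W}-2$ of the $W$ blocks without interruption and in the order $v_0,\dots,v_N$.
\end{lemma}

\begin{proof}
Different units have distance at least $3.5>\frac54\cdot2.7$. So the tour finishes each unit before it leaves it.

We first show that a station entered from a neighboring unit is traversed as claimed. Use coordinates centered at the station and suppose that the tour comes from $(-4.5,0)$; the other side is analogous. The city $(-1,0)$ has distance $3.5$, and the other cities of the station have distance at least $4.49>\frac54\cdot3.5$. So the tour goes to $(-1,0)$. From there $z_0$ has distance $\|(1,0.5)\|_p\le1.5$, the city $(1,0)$ has distance $2>\frac54\cdot1.5$, and the remaining cities have distance at least
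$$\|(0.99,1.28)\|_p~>~\|(0.625,1.25)\|_p~=~\tfrac54\,\|(1,0.5)\|_p.$$
So the tour goes to $z_0$. From $z_i$ with $i<J$ it must go to $z_{i+1}$, because $(1,0)$ has distance at least $1>\frac54\cdot0.78$ and all other unvisited cities of the station lie at least $\frac43\,d(z_i,z_{i+1})$ higher than $z_i$. It thus arrives at $v_0$. Since $(1,0)$ is far from the block, Lemma~\ref{lem:forced} forces the order $v_0,\dots,v_N$.

Next we bound the moves between units. Suppose that the tour leaves a unit at the city $(x,y)$, in coordinates centered at this unit. Suppose also that some unvisited unit is $r$ places away and that the tour moves to a unit $r'$ places away. Then
$$4.5\,r'-1-|x|~\le~\tfrac54\,(4.5\,r+|x|+|y|).$$
Every city satisfies $|x|+\frac54(|x|+|y|)\le2.25$, so $r'<1.25\,r+0.73$. Hence
\begin{equation}\label{eq:units}
r'=1\quad\text{if }r=1,\qquad\text{and}\qquad r'\le2r-2\quad\text{if }r\ge2.
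\end{equation}
Only $r=2$ needs a separate check. In this case the unvisited unit has a city within distance $9.7$, whereas units three or more places away have distance at least $12.5>\frac54\cdot9.7$.

Split the sequence of visited units into \emph{passes}, that is, maximal parts in which consecutive units are neighbors. By (\ref{eq:units}) and induction, the unvisited units form an interval at the start of each pass, and the pass proceeds to one end of this interval. If a pass has $r$ units and is not the last one, then $r\ge2$ and the remaining interval begins $r$ places from the end of the pass. By (\ref{eq:units}) the next pass starts at one of the first $r-1$ units of this interval. So it has fewer than $r$ units, or it leaves fewer than $r$ units unvisited.

It follows that a pass with $r$ units is followed by at most $2r$ further passes. At most $\sqrt{2W}$ passes have more than $\sqrt{2W}$ units. So there are at most $3\sqrt{2W}+2$ passes in total. Every station that does not begin a pass is entered from a neighboring unit.
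\qed
\end{proof}

\begin{theorem}\label{thm:const}
Let $1\le\alpha\le\frac54$ and $\varepsilon>0$, and let $\frac n{q+1}$ be sufficiently large in terms of $\alpha$ and $\varepsilon$. Then there is a set of $n$ points in the plane on which, in every $L^p$-norm, every $(\alpha,q)$-tour has length at least
$$\Bigl(\frac1{E(\alpha)}-\varepsilon\Bigr)\cdot\log\frac n{q+1}\cdot\OPT.$$
Here $1/E(1)=\frac12$ and $1/E(\frac54)>0.379$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:size} and~\ref{lem:stations} and the lower bound on $\mu WG$, the set $S$ satisfies the assumptions of Lemma~\ref{lem:copies} with
$$L=\bigl(1-O(W^{-1/2})-o(1)\bigr)\,k\mu W^3G,\qquad U=\bigl(1+O(W^{-1})\bigr)\,\mu W^3G,$$
and $D=O(W)=O(\mu W^2G)$. The constants in these $O$-terms are absolute, and $o(1)$ refers to $k\to\infty$. For fixed $\beta$, $\gamma$, and $W$ we have $|S|=O(k2^{k/\gamma})$. So Lemma~\ref{lem:copies} applies with $K=W$ and an even $k=(\gamma-o(1))\log\frac n{q+1}$. It yields the ratio
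$$\bigl(1-O(W^{-1/2})-o(1)\bigr)\cdot\gamma\log\frac n{q+1}.$$
Choose $\beta$ close to $\alpha$, then $\gamma$ close to $1/E(\beta)$, and $W$ large.
\qed
\end{proof}

\section{A Matching Upper Bound}

Each range of step lengths between $t$ and $2t$ can contribute a constant to the ratio of the NNR. We show that $q$ unrestricted steps suffice to reduce the joint contribution of all lengths above $\OPT/(q+1)$ to a constant.

\begin{theorem}\label{thm:upper}
Let $n>q\ge0$. Every metric instance with $n$ cities has a $(1,q)$-tour of length at most $\bigl(\frac12\log\frac n{q+1}+11\bigr)\OPT$. Its first city may be prescribed.
\end{theorem}

\begin{proof}
View an optimum tour as a circle and cut it into $q+1$ half-open arcs of length $\Delta=\OPT/(q+1)$. Their sets of cities, which may be empty, are the \emph{cells} $C_0,\dots,C_q$. Call two cells adjacent if their indices differ by one or if they contain two cities at distance at most $\Delta$. If two nonempty cells are joined by a path with $t\ge1$ edges, then their cities have pairwise distance at most $3t\Delta$. To see this, split the path at its nonempty cells. Each part is a single edge or follows the circle.

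A cell is \emph{live} if it contains an unvisited city, and \emph{dead} otherwise. The \emph{target} is the live cell of smallest index. Let $\Phi$ be the minimum number of dead cells on a path from the cell of the current city to the target. We build the tour as follows. If there is an unvisited city within distance $\Delta$, go to a nearest one; this is an \emph{ordinary} step. Otherwise the current cell is dead. Take a path that attains $\Phi$ and go to an unvisited city in its first live cell; this is a \emph{special} step. At most one special step starts in each cell, and none starts in the cell of the last city. So we obtain a $(1,q)$-tour.

Initially $\Phi\le q$. We regard each step as a move, after which the new city is marked as visited. An ordinary move leads to a live cell that is equal or adjacent to the current one, so it does not increase $\Phi$. If the path of a special move begins with exactly $t$ dead cells, then the move has length at most $3t\Delta$ and decreases $\Phi$ by at least $t$. Marking a city may kill its cell, which adds at most one to $\Phi$. If the target then changes from $C_i$ to $C_{i'}$, this adds at most $i'-i$ more. The total increase of $\Phi$ is thus at most $2q+1$. Hence the special steps have total length at most $3\Delta(3q+1)\le9\,\OPT$.

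For the ordinary steps we use the argument of~\cite{RSL1977}. Let $l_1\ge\dots\ge l_m$ be their lengths. The distance between the starting cities of two ordinary steps is at least the smaller of the two lengths. For $1\le j<m$ shortcut the optimum tour to the starting cities of the $m'=\min\{2j,m\}$ longest ordinary steps, and charge each edge to an endpoint with the shorter step. No city is charged more than twice, so
$$2\sum_{i=j+1}^{m'}l_i~\le~\OPT.$$
Apply this for $j=q+1,\,2(q+1),\,4(q+1),\dots$ and use $l_i\le\Delta$ for $i\le q+1$. The ordinary steps then have total length at most $(1+\frac12\lceil\log\frac n{q+1}\rceil)\OPT$. The closing edge has length at most $\frac12\OPT$, and the three bounds add up to the claim.
\qed
\end{proof}

Every $(1,q)$-tour is an $(\alpha,q)$-tour, so the three theorems combine as follows.

\begin{corollary}
Fix an $L^p$-norm and let $\frac n{q+1}\to\infty$. Over all sets of $n$ points in the plane, the worst ratio between a shortest $(\alpha,q)$-tour and an optimum tour is $\Theta(\log\frac n{q+1})$ for each fixed $1\le\alpha<2$. For $\alpha=1$ it is $(\frac12+o(1))\log\frac n{q+1}$.
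\end{corollary}

\section{Comments}

A step that is not $\alpha$-near keeps this property under a sufficiently small perturbation of the cities. So for any fixed $p$ the instances in Theorems~\ref{thm:two} and~\ref{thm:const} may be given rational coordinates.

On graphic instances, including the grids of~\cite{HW2015}, no logarithmic lower bound holds at $\alpha=2$. The proof adapts the tree traversal behind Sekanina's theorem that the cube of a connected graph is hamiltonian~\cite{Sek1960}.

\begin{proposition}
Every graphic instance has a $2$-tour of length at most $2\,\OPT$.
\end{proposition}

\begin{proof}
Start with a set $X$ of one vertex, and add vertices at distance exactly $2$ from $X$, one at a time, as long as possible. Then $X$ is independent, and the edges that meet $X$ form a connected spanning bipartite subgraph. Run a depth-first search in this subgraph. List a vertex outside $X$ when it is first reached, and a vertex of $X$ when it is left for the last time. The resulting tour shortcuts a doubled spanning tree, so its length is at most $2(n-1)\le2\,\OPT$. A step from a vertex outside $X$ has length at most $2$ and is therefore $2$-near. A step from a vertex of $X$ has length at most $3$. It is $2$-near as well, because all neighbors of this vertex in the original graph have already been listed.
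\qed
\end{proof}

We do not know whether Theorem~\ref{thm:two} extends to some $\alpha\ge2$ for general point sets in the plane. For $1<\alpha<2$ the exact leading constant also remains open. When $\alpha\le\frac54$, it lies between $1/E(\alpha)$ and $\frac12$.

\begin{thebibliography}{9}

\bibitem{HS1987}
J.~P. Hart and A.~W. Shogan.
Semi-greedy heuristics: an empirical study.
\emph{Operations Research Letters}, 6(3):107--114, 1987.

\bibitem{HG1995}
W.~D. Harvey and M.~L. Ginsberg.
Limited discrepancy search.
In \emph{Proceedings of IJCAI}, 1995.

\bibitem{HW2015}
S.~Hougardy and M.~Wilde.
On the nearest neighbor rule for the metric traveling salesman problem.
\emph{Discrete Applied Mathematics}, 195:101--103, 2015. arXiv:1401.2071.

\bibitem{HW2004}
C.~A.~J. Hurkens and G.~J. Woeginger.
On the nearest neighbor rule for the traveling salesman problem.
\emph{Operations Research Letters}, 32(1):1--4, 2004.

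\bibitem{KCRV2018}
N.~Klug, A.~Chauhan, R.~Ragala, and V.~Vijayakumar.
$k$-RNN: Extending NN-heuristics for the TSP.
arXiv:1810.08059, 2018.

\bibitem{Pri2007}
D.~Pritchard.
Nearest neighbor network traversal.
arXiv:cs/0702114, 2007.

\bibitem{RSL1977}
D.~J. Rosenkrantz, R.~E. Stearns, and P.~M. Lewis~II.
An analysis of several heuristics for the traveling salesman problem.
\emph{SIAM Journal on Computing}, 6(3):563--581, 1977.

\bibitem{Sek1960}
M.~Sekanina.
On an ordering of the set of vertices of a connected graph.
\emph{Publications of the Faculty of Science, University of Brno}, 412:137--142, 1960.

\end{thebibliography}

\end{document}
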